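# Automatic smoothness and exceptional directions of conditional single index U-statistics for locally stationary functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of conditional single index $U$-statistics assumes that the regression function is Hölder continuous along every admissible direction. We ask in how many directions this assumption can fail when nothing is assumed about how the response depends on the covariate. For a class of functional covariates that includes the Gaussian ones, the answer is finite dimensional. A bounded $U$-kernel of order $m$ has a regression function of class $C^\alpha$ whenever its $m$ directions avoid a set of zero $(m+2\alpha)$-dimensional Hausdorff measure. Conversely, for every $\sigma$-compact null set, one bounded continuous kernel has a nowhere $C^\alpha$ regression function along every direction of that set. When the covariate is only locally stationary, the critical dimension becomes $m+2\alpha+1$, and this value is attained. Outside the exceptional set, the kernel estimator converges at the rate associated with smoothness $\alpha$. In the converse examples it misses that rate in every direction of the prescribed set.

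**Keywords:** conditional $U$-statistics; single index; local stationarity; Hausdorff measure; exceptional projections

**Mathematics Subject Classification:** 62G08, 62G20, 62R10, 28A78, 60G15

## 1. Introduction and motivations

Stute [22] introduced conditional $U$-statistics to estimate $\mathbb E(\varphi(Y_1,\dots,Y_m)\mid X_1=x_1,\dots,X_m=x_m)$. Soukarieh and Bouzebda [21] studied them for functional covariates that are locally stationary in the sense of Vogt [23]. Bouzebda [4] then replaced each covariate by an index $\langle\theta_k,X_k\rangle$ and let the directions $\theta_1,\dots,\theta_m$ vary in a Hilbert space.

The target in [4] is a conditional expectation given the indices. It is therefore defined for all directions, whether or not a single index model holds, and Assumption 3 of [4] requires it to be Hölder continuous in time and index. Smoothness is likewise assumed in projection pursuit [12] and in functional index regression [1, 5, 19]. Yet conditioning on one index averages over infinitely many others, and averaging tends to smooth. This suggests a question that, to our knowledge, has not been raised: *in how many directions can the smoothness assumption fail?*

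For a stationary Gaussian covariate and a $\sigma$-compact set $\Theta$ of directions, we prove that

$$\text{some bounded kernel of order } m \text{ fails to be } C^\alpha \text{ along every } \theta\in\Theta\iff \mathfrak H^{m+2\alpha}(\Theta)=0, \tag{1.1}$$

where $\mathfrak H^D$ is Hausdorff measure. The dimension of the ambient space plays no role. Time variation of the covariate adds exactly one to the critical dimension, although the target has $m$ time arguments.

The closest earlier results belong to geometric measure theory. Falconer [9] studied the continuity of plane integrals in almost every direction. Exceptional directions of projection were bounded by Kaufman [16], Falconer [10] and Peres and Schlag [20]; see [7, 11] for recent developments and [14] for projections of infinite dimensional spaces. For a compactly supported $L^2$ density on $\mathbb R^d$, [20, Proposition 6.1] and the Sobolev embedding bound the dimension of the non-$C^\alpha$ directions by $1+2\alpha$. This is the finite dimensional, stationary, order one form of our upper bound, and we use the Fourier method of those papers. Theorem 3.1 reaches infinite dimension, every order, moving covariates and the critical Hausdorff measure.

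The converse is the harder part. The classical sharpness examples for projections [17] use fractal sets and a specially chosen arithmetic set of directions. Here the directions are prescribed, the function must be bounded, and it must be rough in each of them. We know of no such result even for $m=1$ in $\mathbb R^3$. Our scheme of randomising, truncating and repairing comes from the work of de Leeuw, Kahane and Katznelson [8] on Fourier coefficients. To handle uncountably many directions, we make each repair at a coarser scale than the damage.

Section 2 gives the framework. Sections 3 and 4 state the results on smoothness and on rates, and Section 5 gives applications. Section 6 discusses their limits. The proofs are in Section 7, and the Appendix states the results that we quote.

## 2. Background and preliminaries

### 2.1. Notation

We write $a\lesssim b$ for $a\le Cb$. Bold letters denote $m$-tuples, and $I_n^m$ is the set of $m$-tuples of distinct elements of $\{1,\dots,n\}$. Throughout, $\alpha>0$ is not an integer. A function is of class $C^\alpha$ if its derivatives up to order $\lfloor\alpha\rfloor$ are bounded and those of that order are Hölder with exponent $\alpha-\lfloor\alpha\rfloor$.

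### 2.2. The space of directions

Let $\mathcal H$ be a real separable Hilbert space and $\Gamma$ a positive injective trace class operator on it. Put

$$\|\xi\|_\Gamma=\langle\Gamma\xi,\xi\rangle^{1/2},\qquad \mathbb S=\{\theta\in\mathcal H:\|\theta\|_\Gamma=1\},\qquad \rho(\theta,\theta')=\|\theta-\theta'\|_\Gamma .$$

If $X$ has covariance $\Gamma$, then $\rho^2/2$ is one minus the correlation of the two indices. Closed balls $B(\theta,R)$, Hausdorff measures $\mathfrak H^D$ and dimensions refer to $(\mathbb S,\rho)$. We set $\bar\rho(\theta,\theta')=\min_\pm\rho(\theta,\pm\theta')$. For $a,b\ge0$,

$$\|a\theta-b\theta'\|_\Gamma^2=(a-b)^2+ab\,\rho(\theta,\theta')^2. \tag{2.1}$$

Since $\Gamma^{1/2}$ is compact and injective, each set $\mathbb S_M=\{\theta\in\mathbb S:\|\theta\|\le M\}$ is compact, and $\rho$ induces the weak topology on it.

### 2.3. Model

Let $(\Omega,P)$ be a standard probability space. For $u\in[0,1]$, let $X^{(u)}:\Omega\to\mathcal H$ be measurable, and draw $Y^{(u)}$ from a Markov kernel $Q_u(\omega,\cdot)$ on a Polish space $\mathcal Y$. The observation $(X_{i,n},Y_{i,n})$ has the law of $(X^{(i/n)},Y^{(i/n)})$. For a bounded measurable $\varphi:\mathcal Y^m\to\mathbb R$, define on $(\Omega^m,P^m)$

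$$\Phi_{\mathbf u}(\boldsymbol\omega)=\int\varphi(\mathbf y)\prod_{k=1}^mQ_{u_k}(\omega_k,dy_k).$$

With independent arguments as in [22], and with $t_k=\langle\theta_k,x_k\rangle$, the target $r^{(m)}(\varphi,\mathbf u,\mathbf x,\boldsymbol\theta)$ of [4] is

$$r_{\boldsymbol\theta}(\mathbf u,\mathbf t)=\mathbb E\big(\Phi_{\mathbf u}\mid\langle\theta_k,X^{(u_k)}(\omega_k)\rangle=t_k,\ k\le m\big).$$

Let $F^1_{\boldsymbol\theta}(\mathbf u,\cdot)$ be the joint density of the $m$ indices, and put $F^\varphi_{\boldsymbol\theta}=r_{\boldsymbol\theta}F^1_{\boldsymbol\theta}$. A subscript $\theta$ stands for $(\theta,\dots,\theta)$.

### 2.4. Kernel estimation

For a bandwidth $h=h_n$, the estimator of [4] is $\widetilde r_n=U_n^\varphi/U_n^1$, where

$$U_n^\varphi(\mathbf u,\mathbf t)=\sum_{\mathbf i\in I_n^m}\varphi(Y_{i_1,n},\dots,Y_{i_m,n})\prod_{k=1}^mW_{k,i_k},\qquad W_{k,i}=\frac1{nh^2}K_1\Big(\frac{u_k-i/n}h\Big)K_2\Big(\frac{t_k-\langle\theta_k,X_{i,n}\rangle}h\Big).$$

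### 2.5. Assumptions

**Assumption 1.** [Covariate] For every $L>0$ there is $C_L$ such that

$$|\mathbb Ee^{\mathrm i\langle\xi,X^{(u)}\rangle}|\le C_L(1+\|\xi\|_\Gamma)^{-L}\qquad(\xi\in\mathcal H,\ u\in[0,1]).$$

**Assumption 2.** [Local stationarity] For every $p<\infty$, the maps $u\mapsto X^{(u)}$ and $\mathbf u\mapsto\Phi_{\mathbf u}$ are $C^\infty$ with values in $L^p(P;\mathcal H)$ and $L^p(P^m)$ respectively.

**Assumption 3.** [Mixing, kernels and bandwidth]

i) The array of observations satisfies $\beta(k)\le Ce^{-ck}$ for some $c>0$.

ii) $K_1$ and $K_2$ are even, Lipschitz and supported in $[-1,1]$. They integrate to one, and their moments of orders $1,\dots,\lfloor\alpha\rfloor$ vanish.

iii) $h\to0$ and $a_n:=\log n/\sqrt{nh^2}\to0$.

### 2.6. Comments on the assumptions

Assumption 1 holds when $X^{(u)}$ is Gaussian with covariance at least $c\Gamma$, and it survives the addition of any independent term. By Fourier inversion, it makes $F^1_{\boldsymbol\theta}$ bounded and continuous.

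Assumption 2 is a smooth version of the coupling that defines local stationarity. It concerns time only and holds trivially in a stationary model. The map $\omega\mapsto Q_u(\omega,\cdot)$ need only be measurable. Assumption 3 is used only for the estimator.

## 3. Exceptional directions for the regression function

Put $\iota=0$ if $X^{(u)}$ does not depend on $u$, and $\iota=1$ otherwise. The response may vary with time in both cases.

**Theorem 3.1.** *Under Assumptions 1 and 2, there is a Borel set $E\subset\mathbb S$ with*

$$\mathfrak H^{m+2\alpha+\iota}(E)=0$$

*such that, for every $\boldsymbol\theta\in(\mathbb S\setminus E)^m$, both $F^\varphi_{\boldsymbol\theta}$ and $F^1_{\boldsymbol\theta}$ have versions in $C^\alpha([0,1]^m\times\mathbb R^m)$. In particular, $r_{\boldsymbol\theta}$ is locally $C^\alpha$ on $\{F^1_{\boldsymbol\theta}>0\}$.*

The next theorem is the converse. Together, the two give (1.1).

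**Theorem 3.2.** *Let $X\sim N(0,\Gamma)$ and $X^{(u)}=Y^{(u)}=X$. Let $E\subset\mathbb S$ be $\sigma$-compact with $\mathfrak H^{m+2\alpha}(E)=0$. There is a symmetric, uniformly continuous kernel $\varphi:\mathcal H^m\to[0,1]$ such that, for every $\theta\in E$, the function $\mathbf t\mapsto r_\theta(\mathbf t)$ is not $C^\alpha$ on any nonempty open set.*

**Corollary 3.3.** *Let $\dim\mathcal H=\infty$ and $\iota\in\{0,1\}$. There is a model with Gaussian covariates, satisfying Assumptions 1 and 2, in which every set $E$ as in Theorem 3.1 has dimension exactly $m+2\alpha+\iota$.*

The proofs are given in Section 7.

**Remark 3.4.** For $m=1$, a binary response with success probability $\varphi(X)$ has the same regression functions as the example of Theorem 3.2.

## 4. Uniform convergence rates for kernel estimators

Let $\mathcal T$ be a compact subset of $(0,1)^m\times\mathbb R^m$ on which $F^1_{\boldsymbol\theta}>0$.

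**Theorem 4.1.** *Suppose that Assumptions 1–3 hold.*

*(i) If $E$ is the set of Theorem 3.1 and $\boldsymbol\theta\in(\mathbb S\setminus E)^m$, then*

$$\sup_{\mathcal T}|\widetilde r_n-r_{\boldsymbol\theta}|=O_{\mathbb P}\Big(\frac{\log n}{\sqrt{nh^2}}+h^\alpha\Big).$$

*For $h_n=(\log^2n/n)^{1/(2\alpha+2)}$, this is*

$$\sup_{\mathcal T}|\widetilde r_n-r_{\boldsymbol\theta}|=O_{\mathbb P}\big((\log^2n/n)^{\alpha/(2\alpha+2)}\big). \tag{4.1}$$

*(ii) Take the model, the set $E$ and the kernel of Theorem 3.2, with this bandwidth. Then (4.1) fails at $\boldsymbol\theta=(\theta,\dots,\theta)$ for every $\theta\in E$ and every $\mathcal T$ with nonempty interior.*

**Remark 4.2.** The stochastic term comes from a standard blocking argument, and we have not optimised its logarithm. The new point is that the bias term $h^\alpha$ needs no smoothness assumption in the covariate.

## 5. Applications

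### 5.1. Spline directions

In [1, 4, 19], directions are taken from a spline space $V$ of finite dimension $d$. If $d-1\ge m+2\alpha+\iota$, then (4.1) holds for almost every direction in $\mathbb S\cap V$. For a stationary Gaussian covariate this threshold is exact: if $d-1<m+2\alpha$, a single kernel makes (4.1) fail in all directions of $V$.

### 5.2. Random directions

Gaussian directions are used in goodness-of-fit tests for functional regression [6]. Along such directions, smoothness of all orders is automatic.

**Corollary 5.1.** *Suppose that Assumptions 1 and 2 hold. Let $\theta_k=Z_k/\|Z_k\|_\Gamma$, where each $Z_k$ is Gaussian in $\mathcal H$ with covariance of infinite rank. The $Z_k$ may coincide. Almost surely, $r_{\boldsymbol\theta}$ is $C^\infty$ on $\{F^1_{\boldsymbol\theta}>0\}$, and Theorem 4.1(i) applies to $\boldsymbol\theta$ for every $\alpha$.*

Thus, for directions drawn independently of the data, kernels of high enough order give the rate $n^{-1/2+\varepsilon}$.

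### 5.3. Discrimination

Suppose that $\mathcal Y$ is finite and that Assumption 2 holds for the indicator of each label. Then $F^\varphi_{\boldsymbol\theta}$ is a finite sum of products of the corresponding functions of order one. Hence $E$ can be taken $\mathfrak H^{1+2\alpha+\iota}$-null for every $m$. The term $m$ in (1.1) is the cost of allowing general responses and kernels.

## 6. Concluding remarks

Under Assumptions 1 and 2, the Hölder condition on a conditional single index $U$-statistic can fail only on a finite dimensional set of directions. We have determined the largest possible dimension.

Three limits should be kept in mind. First, a prescribed direction, such as the true index of a model with a rough link, may be exceptional. Second, the constants depend on the direction, and by Theorem 3.2 the exceptional set may be dense. Third, the converse is proved for $\sigma$-compact sets, and for moving covariates we prove sharpness of the dimension without describing all exceptional sets.

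## 7. Mathematical developments

The proofs use five technical lemmas, stated and proved at the end of this section.

**Proof of Theorem 3.1.** Put $D=m+2\alpha+\iota$. Call a family $G=(G_{\mathbf u})$ *regular* if, for some separable Hilbert space $\mathcal K$, it is $C^\infty$ from $[0,1]^m$ into $L^p(P^m;\mathcal K)$ for all $p<\infty$. Derivatives and tensor products of regular families are regular. Write

$$\widehat G(\mathbf u,\mathbf s,\boldsymbol\theta)=\mathbb E\Big[G_{\mathbf u}\exp\Big(\mathrm i\sum_ks_k\langle\theta_k,X^{(u_k)}(\omega_k)\rangle\Big)\Big].$$

*Step 1.* We claim that each regular $G$ has a Borel $\mathfrak H^D$-null set $E_G$ such that

$$\sup_{\mathbf u}\int_{\mathbb R^m}(1+|\mathbf s|)^{m+2\alpha}\|\widehat G(\mathbf u,\mathbf s,\boldsymbol\theta)\|^2d\mathbf s<\infty\qquad\text{for }\boldsymbol\theta\in(\mathbb S\setminus E_G)^m. \tag{7.1}$$

It suffices to treat the weights $(1+|s_k|)^{m+2\alpha}$ one at a time, and we take $k=1$. Integrate out $\omega_1$ only, setting

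$$H_G(\mathbf u,s,\theta)=\int G_{\mathbf u}\,e^{\mathrm is\langle\theta,X^{(u_1)}(\omega_1)\rangle}P(d\omega_1)\in L^2(P^{m-1};\mathcal K).$$

Lemma 7.1(a), applied in each of the other variables, gives

$$\int\|\widehat G(\mathbf u,\mathbf s,\boldsymbol\theta)\|^2ds_2\cdots ds_m\lesssim\|H_G(\mathbf u,s_1,\theta_1)\|^2, \tag{7.2}$$

whatever $\theta_2,\dots,\theta_m$ are.

For $k\ge2$ we have $\partial_{u_k}H_G=H_{\partial_kG}$. With $\dot X=\partial_{u_1}X^{(u_1)}(\omega_1)$, we also have

$$\|\partial_{u_1}H_G\|\le\|H_{\partial_1G}\|+|s|\,\|\theta\|\,\|H_{\dot X\otimes G}\|,$$

and the last term vanishes if $\iota=0$. A Hilbert space valued $C^1$ function $g$ on $[0,1]$ satisfies

$$\sup\|g\|^2\le2R\int\|g\|^2+R^{-1}\int\|g'\|^2\qquad(R\ge1).$$

Use this with $R=1$ in $u_2,\dots,u_m$, and with $R=(1+|s|)^\iota$ in $u_1$. We obtain a finite list of regular families $G'$ such that

$$\sup_{\mathbf u}\|H_G\|^2\lesssim(1+\|\theta\|^2)(1+|s|)^\iota\sum_{G'}\int\|H_{G'}\|^2d\mathbf u. \tag{7.3}$$

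The function

$$J(\theta)=\sum_{G'}\iint(1+|s|)^D\|H_{G'}(\mathbf u,s,\theta)\|^2ds\,d\mathbf u$$

is lower semicontinuous on each $\mathbb S_M$, by Fatou's lemma. By Lemma 7.1(b), it is integrable for every measure $\pi$ with $\pi(B(\theta,R))\le R^D$. Lemma A.1 therefore gives $\mathfrak H^D\{J=\infty\}=0$. Together with (7.2) and (7.3), this proves the claim.

*Step 2.* The Fourier transform of $F^\varphi_{\boldsymbol\theta}(\mathbf u,\cdot)$ is $\widehat\Phi$. A derivative of $\widehat\Phi$ of order $l$ in $\mathbf u$ is bounded by $C_{\boldsymbol\theta}(1+|\mathbf s|)^l\sum\|\widehat G\|$. Here the sum runs over finitely many tensor products $G$ of derivatives of $\Phi$ and of the covariates. Let $E$ be the union of the countably many sets $E_G$ that arise for $\varphi$ and for the kernel $1$.

Fix $\boldsymbol\theta\in(\mathbb S\setminus E)^m$. Let $F_j$ be the inverse Fourier transform of the restriction of $\widehat\Phi$ to $\{2^j\le1+|\mathbf s|<2^{j+1}\}$. By Cauchy–Schwarz and (7.1), every derivative of $F_j$ of order $l$ in $(\mathbf u,\mathbf t)$ is

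$$\lesssim2^{jl}\,2^{jm/2}\,2^{-j(m/2+\alpha)}=2^{j(l-\alpha)}.$$

For $l=\lfloor\alpha\rfloor$, the series $\sum_{j\ge0} F_j$ thus converges in $C^l$ to a version of $F^\varphi_{\boldsymbol\theta}$. Over a distance $z$, its derivatives of order $l$ change by

$$\lesssim\sum_j2^{j(l-\alpha)}\min(1,2^jz)\lesssim z^{\alpha-l}.$$

The same argument applies to $F^1_{\boldsymbol\theta}$. $\square$

**Proof of Theorem 3.2.** Now $D=m+2\alpha$. Let $\gamma=N(0,\Gamma)^{\otimes m}$, let $\mathfrak n$ be the standard normal density on $\mathbb R^m$, and write $\langle\theta,\mathbf x\rangle=(\langle\theta,x_k\rangle)_{k\le m}$.

Fix a nonzero real even Schwartz function $\psi_1$ whose Fourier transform is supported in $\{1\le|s|\le2\}$, and put $\psi=\psi_1^{\otimes m}$. For $f\in L^2(\gamma)$ define

$$\psi_{\theta,\mathbf t,\delta}(\mathbf x)=\psi\Big(\frac{\langle\theta,\mathbf x\rangle-\mathbf t}\delta\Big),\qquad \Lambda_{\theta,\mathbf t,\delta}f=\delta^{-m}\int f\psi_{\theta,\mathbf t,\delta}\,d\gamma=\int F^f_\theta(\mathbf t+\delta\mathbf z)\psi(\mathbf z)\,d\mathbf z.$$

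Call a closed cube $\mathcal Q\subset\mathbb R^m$ with rational vertices *good* if the $2\cdot m!$ cubes $\pm\sigma\mathcal Q$ are pairwise disjoint, where $\sigma$ runs over the permutations of coordinates. Every nonempty open set contains a good cube: take one near a point whose coordinates have distinct nonzero moduli.

All moments of $\psi$ vanish. So if $f$ is bounded and $F^f_\theta$ is $C^\alpha$ near $\mathcal Q$, Taylor's formula gives $|\Lambda_{\theta,\mathbf t,\delta}f|\lesssim\delta^\alpha$ on $\mathcal Q$. Since $F^\varphi_\theta=r_\theta\mathfrak n$, it suffices to construct $\varphi$ with

$$\sup_{\mathbf t\in\mathcal Q,\ \delta\le1}\delta^{-\alpha}|\Lambda_{\theta,\mathbf t,\delta}\varphi|=\infty\qquad\text{for all }\theta\in E\text{ and all good }\mathcal Q. \tag{7.4}$$

Let $\mathcal C$ be the space of symmetric functions on $\mathcal H^m$ that are smooth functions of finitely many continuous linear forms, bounded together with all their derivatives. Given $\langle\theta,X\rangle=t$, the variable $X$ is $t\Gamma\theta$ plus a term whose law does not depend on $t$, and $\|\Gamma\theta\|\le\|\Gamma\|^{1/2}$. Hence, for $f\in\mathcal C$, each derivative of $F^f_\theta$ is bounded uniformly in $\theta$. Consequently there is $M(f)<\infty$ with

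$$|\Lambda_{\theta,\mathbf t,\delta}f|\le M(f)\delta^\alpha\qquad\text{for all }\theta,\ \mathbf t\text{ and }\delta\le1. \tag{7.5}$$

Fix a good cube $\mathcal Q$, and let $c_0,c_1$ be the constants of Lemma 7.2(d).

**Claim.** *Let $E'\subset\mathbb S$ be nonempty, compact and $\mathfrak H^D$-null, and let $\varepsilon>0$. There are $\delta_*>0$ and $f\in\mathcal C$ with $\|f\|_\infty\le\varepsilon$ such that every $\theta\in E'$ satisfies $|\Lambda_{\theta,\mathbf t,\delta}f|\ge c_1\delta^\alpha/2$ for some $\mathbf t\in\mathcal Q$ and some $\delta\in[\delta_*,1]$.*

We use three terms.

- A *scale* is an integer power of $4$.
- A pair $(\theta,\tau)$ is *heavy* for a measure $\mu$ on $\mathbb S$ if $\tau$ is a scale and $\mu(B(\theta,\tau))\ge\tau^D$.
- Given $\delta_*$, a pair $(\theta,\delta)$ is *bad* for $(e,\eta)$ if $\delta\in[\delta_*,1]$ is a scale and $\sup_{\mathbf t}|\Lambda_{\theta,\mathbf t,\delta}e|>\eta\delta^\alpha$.

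*Step 1: initialisation.* Fix a scale $A\ge\max(4,2/c_0)$. Put

$$\kappa=2\alpha/D\in(0,1),\qquad w_l=2^{-l}w_0,\qquad \eta_l=w_l^{\kappa/8}.$$

The number $w_0$ will be taken small. No implied constant below depends on $w_0$, $l$ or $\delta_*$.

Cover $E'$ by finitely many balls whose radii $\tau$ are scales with $\sum\tau^D\le w_0$. Let $\mu_0$ put mass $\tau^D$ at the centre of each ball, and let $\delta_*$ be the least radius. Then every $\theta\in E'$ belongs to a pair $(\theta,\tau)$, with $\tau\ge\delta_*$, that is heavy for $\mu_0$.

*Step 2: stage $l$.* Suppose that $\mu_l$ is finitely supported, with mass at most $w_l$. Lemma 7.3 provides a finite family $(\theta_j,\tau_j)_{j\in J_l}$ covering its heavy pairs. We take the index sets $J_l$ disjoint. Put $\delta_j=A\tau_j$, so that

$$\sum_{j\in J_l}\delta_j^D\le A^Dw_l. \tag{7.6}$$

In particular, all the $\delta_j$ are small when $w_0$ is small.

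Call distinct indices $i,j$, from any stages, *neighbours* if $\delta_i=\delta_j$ and $\bar\rho(\theta_i,\theta_j)\le\delta_j^{1-1/(8D)}$. By (7.6), a scale $\delta$ occurs in $O(\log(1/\delta))$ stages. By Lemma 7.3(iii), each stage contributes $O(\delta_j^{-1/8})$ neighbours of $j$. So $j$ has at most $\delta_j^{-1/4}$ neighbours.

Choose positions $\mathbf t_j$, $j\in J_l$, one after another. Each is uniform among the points of $\mathcal Q$ at distance at least $\delta_j^{1/2}$ from the positions already given to its neighbours. The excluded volume is $O(\delta_j^{m/2-1/4})$, so the conditional density of $\mathbf t_j$ is at most $2/\operatorname{vol}(\mathcal Q)$. With independent uniform signs $\zeta_j$, put

$$\Psi_j=\sum_\sigma\psi_{\theta_j,\sigma\mathbf t_j,\delta_j},\qquad g_l=\sum_{j\in J_l}\zeta_j\delta_j^\alpha\Psi_j\in\mathcal C.$$

For fixed $\mathbf x$ we have $|\Psi_j(\mathbf x)|\lesssim1$. Given the earlier positions, the mean of $\Psi_j(\mathbf x)^2$ is $O(\delta_j^m)$. Averaging over signs and positions gives

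$$\mathbb Eg_l(\mathbf x)^4\le3\,\mathbb E\Big(\sum_j\delta_j^{2\alpha}\Psi_j(\mathbf x)^2\Big)^2\lesssim\Big(\sum_j\delta_j^D\Big)^2+\sum_j\delta_j^{D+2\alpha}\lesssim w_l^{1+\kappa}.$$

Fix an outcome with $\int g_l^4\,d\gamma\lesssim w_l^{1+\kappa}$, and set

$$f_l=\eta_l\sin(g_l/\eta_l)\in\mathcal C,\qquad e_l=g_l-f_l.$$

Then $|e_l|\le g_l^2/\eta_l$. Let $\mu_{l+1}$ be the measure that Lemma 7.4 associates with $(e_l,\eta_l)$. Its mass is

$$\lesssim w_l^{1+\kappa}\eta_l^{-4}=w_l^{1+\kappa/2},$$

and hence at most $w_{l+1}$ for small $w_0$. The construction therefore continues.

Once $w_l<\delta_*^D$, the set $J_l$ is empty. Thus $f=\sum_lf_l$ is a finite sum and belongs to $\mathcal C$. For small $w_0$,

$$\|f\|_\infty\le\sum_l\eta_l\le\min(\varepsilon,c_1/4).$$

*Step 3: the coarsest ball is undamaged.* Fix $\theta\in E'$. By Step 1 and Lemma 7.3(ii), some $j\in J_0$ satisfies $\rho(\theta,\theta_j)\le2\tau_j$. Among the indices of all stages with this property, choose one with the largest $\tau_j$. Put $\Lambda=\Lambda_{\theta,\mathbf t_j,\delta_j}$.

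The pair $(\theta,\delta_j)$ is not bad for any $(e_l,\eta_l)$. Otherwise Lemmas 7.4 and 7.3(ii) would give $i\in J_{l+1}$ with $\rho(\theta,\theta_i)\le2\tau_i$ and $\tau_i\ge\delta_j>\tau_j$. Consequently

$$\Big|\Lambda\sum_le_l\Big|\le\delta_j^\alpha\sum_l\eta_l\le c_1\delta_j^\alpha/4.$$

Now expand $\Lambda\sum_lg_l$ over the pairs $(i,\sigma)$. Since $\rho(\theta,\theta_j)\le c_0\delta_j$, Lemma 7.2(d) shows that the term $(j,\mathrm{id})$ has modulus at least $c_1\delta_j^\alpha$. Every other pair satisfies, for any fixed $L$,

$$\Big|\int\psi_{\theta,\mathbf t_j,\delta_j}\,\psi_{\theta_i,\sigma\mathbf t_i,\delta_i}\,d\gamma\Big|\lesssim(\delta_i\wedge\delta_j)^L.$$

There are three cases.

- If $\delta_i\ne\delta_j$, use Lemma 7.2(a).
- If $\delta_i=\delta_j$ and $i\ne j$ is not a neighbour of $j$, then $\bar\rho(\theta,\theta_i)\ge\delta_j^{1-1/(8D)}-\delta_j$. Use Lemma 7.2(b).
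- Otherwise $|\mathbf t_j\pm\sigma\mathbf t_i|\ge\delta_j^{1/2}$ for both signs, by the choice of positions and because $\mathcal Q$ is good. Use Lemma 7.2(c).

With $L=D+m+\alpha+1$, these terms total $O(\delta_j^{\alpha+1}\sum_i\delta_i^D)$. By (7.6), this is at most $c_1\delta_j^\alpha/4$ for small $w_0$. Since $f=\sum g_l-\sum e_l$, the Claim follows.

*Step 4: summation.* Write $E$ as a countable union of compact sets. List all pairs consisting of one of these sets and a good cube as $(E_n,\mathcal Q_n)_{n\ge1}$, with each pair occurring infinitely often.

Start from $\varphi_0=1/2$. Given $\varphi_{n-1}\in\mathcal C$, apply the Claim to $(E_n,\mathcal Q_n)$, and add $2(n+1+M(\varphi_{n-1}))/c_1$ times the resulting function to obtain $\varphi_n$. By (7.5), each $\theta\in E_n$ has $\mathbf t\in\mathcal Q_n$ and $\delta\in[\delta_{*,n},1]$ with

$$|\Lambda_{\theta,\mathbf t,\delta}\varphi_n|\ge(n+1)\delta^\alpha.$$

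Since $\varepsilon$ in the Claim is arbitrary, we can also arrange that

$$\|\varphi_n-\varphi_{n-1}\|_\infty\le2^{-n-1}\min\Big(1,\ \min_{k<n}\delta_{*,k}^\alpha/\|\psi\|_1\Big).$$

The uniform limit $\varphi$ is symmetric and uniformly continuous, with values in $[0,1]$. Because $|\Lambda f|\le\|\psi\|_1\|f\|_\infty$, the later terms change each of the coefficients above by at most $\delta^\alpha$. This proves (7.4). $\square$

**Proof of Corollary 3.3.** Take an integer $d>m+2\alpha$ and $\Gamma$-orthonormal eigenvectors $v_0,\dots,v_{d+1}$ of $\Gamma$. Consider the $d$-dimensional cap

$$\Big\{\sum_ib_iv_i\in\mathbb S:\ b_0\ge1/2,\ b_1=0\Big\}.$$

Let $E_0$ be a union of compact subsets of this cap whose dimensions increase strictly to $m+2\alpha$. Then $E_0$ is $\mathfrak H^{m+2\alpha}$-null and has dimension $m+2\alpha$. Theorem 3.2, applied to $E_0$, settles the case $\iota=0$.

For $\iota=1$, keep the same kernel. Let $R_u$ rotate the coordinates $(b_0,b_1)$ by the angle $u$ and fix the orthogonal complement of $v_0,v_1$. This operator preserves $\|\cdot\|_\Gamma$, so $X^{(u)}=R_u^*X$ and $Y^{(u)}=X$ satisfy Assumptions 1 and 2. At the times $(u,\dots,u)$, the regression in direction $\theta$ is the stationary regression in direction $R_u\theta$. Hence $E$ contains $\{R_{-u}\theta:u\in[0,1],\ \theta\in E_0\}$. This set is a bi-Lipschitz image of $[0,1]\times E_0$, so its dimension is $1+m+2\alpha$. $\square$

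**Proof of Theorem 4.1.** Put $\mathbf K=K_2^{\otimes m}$, $\mathbf K_h=h^{-m}\mathbf K(\cdot/h)$, and

$$\overline U_n^\varphi(\mathbf u,\mathbf t)=\frac1{(nh)^m}\sum_{\mathbf i\in\{1,\dots,n\}^m}\prod_kK_1\Big(\frac{u_k-i_k/n}h\Big)\int F^\varphi_{\boldsymbol\theta}(\mathbf i/n,\mathbf t-h\mathbf z)\mathbf K(\mathbf z)\,d\mathbf z.$$

By Lemma 7.5, $U_n^\varphi=\overline U_n^\varphi+O_{\mathbb P}(a_n)$ uniformly on $\mathcal T$, for any fixed directions.

(i) Expand $F^\varphi_{\boldsymbol\theta}$ at $(\mathbf u,\mathbf t)$ to order $\lfloor\alpha\rfloor$. The remainder contributes $O(h^\alpha)$. The Riemann sums of the functions $K_1(z)z^l$ differ from their integrals by $O(1/(nh))=O(a_n)$. The moment conditions then give $\overline U_n^\varphi=F^\varphi_{\boldsymbol\theta}+O(h^\alpha+a_n)$. The same holds for the kernel $1$, and $\min_{\mathcal T}F^1_{\boldsymbol\theta}>0$. Taking the ratio proves (i).

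(ii) Here $a_n=h_n^\alpha$, and $F=F^\varphi_\theta$ does not depend on time. Uniformly on $\mathcal T$,

$$U_n^1=\mathfrak n+O_{\mathbb P}(h_n^\alpha),\qquad U_n^\varphi=\mathbf K_{h_n}*F+O_{\mathbb P}(h_n^\alpha).$$

Suppose that (4.1) holds. Then the deterministic function $\mathbf K_{h_n}*F-F$ is $O(h_n^\alpha)$ on some open set, which contains a good cube $\mathcal Q$. It is also uniformly bounded on $\mathbb R^m$.

Choose $\lambda_0$ with $|\widehat K_2(s)|\le1/2$ for $|s|\ge\lambda_0$. As $h_{n+1}/h_n\to1$, each small $\delta$ admits an $n$ with $\lambda:=h_n/\delta\in[\lambda_0,2\lambda_0]$. Define $\chi_\lambda$ by

$$\widehat\chi_\lambda(\mathbf s)=\widehat\psi(\mathbf s)\big/\big(\widehat{\mathbf K}(\lambda\mathbf s)-1\big).$$

These functions form a bounded family in the Schwartz space, and $\psi=\mathbf K_\lambda*\chi_\lambda-\chi_\lambda$. Therefore, uniformly in $\mathbf t\in\mathcal Q$,

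$$\Lambda_{\theta,\mathbf t,\delta}\varphi=\int(\mathbf K_{h_n}*F-F)(\mathbf t+\delta\mathbf z)\chi_\lambda(\mathbf z)\,d\mathbf z=O(\delta^\alpha).$$

This contradicts (7.4). $\square$

**Proof of Corollary 5.1.** Fix $k$ and an integer $d$. The covariance of $\Gamma^{1/2}Z_k$ is bounded below on some subspace $V$ of dimension $d+1$. Given $\theta_0\in\mathbb S$, choose a $d$-dimensional subspace of $V$ orthogonal to $\Gamma^{1/2}\theta_0$. If $\|Z_k\|_\Gamma\le M$ and $\theta_k\in B(\theta_0,R)$, the projection of $\Gamma^{1/2}Z_k$ on this subspace has norm at most $MR$. That event has probability $O((MR)^d)$, uniformly in $\theta_0$.

Summing over covers and letting $M\to\infty$, we see that $\theta_k$ almost surely avoids any given $\mathfrak H^d$-null set. Apply this to the sets of Theorem 3.1 for $\alpha=1/2,3/2,\dots$. The proof of Theorem 4.1(i) uses only the resulting smoothness. $\square$

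### Technical lemmas

**Lemma 7.1.** *Suppose that Assumption 1 holds. For $G\in L^2(P;\mathcal K)$, put $TG(\xi)=\mathbb E[Ge^{\mathrm i\langle\xi,X^{(u)}\rangle}]$. The following bounds are uniform in $u$.*

*(a) $\int_{\mathbb R}\|TG(s\theta)\|^2ds\lesssim\mathbb E\|G\|^2$, uniformly in $\theta\in\mathbb S$.*

*(b) If $\pi(B(\theta,R))\le R^D$ for all $\theta$ and $R$, then*

$$\iint(1+|s|)^D\|TG(s\theta)\|^2ds\,\pi(d\theta)\lesssim\mathbb E\|G\|^2.$$

*Proof.* By expanding in an orthonormal basis, we may take $G$ scalar. Let $\nu$ be the image under $s\theta$ of the measure of integration in (a) or (b). We show that

$$\sup_\xi\int\big|\mathbb Ee^{\mathrm i\langle\xi-\xi',X^{(u)}\rangle}\big|\,\nu(d\xi')\lesssim1. \tag{7.7}$$

Given (7.7), expanding the square and using $2|b(\xi)b(\xi')|\le|b(\xi)|^2+|b(\xi')|^2$ yields

$$\mathbb E\Big|\int b(\xi)e^{\mathrm i\langle\xi,X^{(u)}\rangle}\nu(d\xi)\Big|^2\lesssim\int|b|^2d\nu\qquad(b\in L^1(\nu)\cap L^2(\nu)).$$

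The lemma then follows by duality.

In case (a), (7.7) is immediate from Assumption 1. In case (b), consider a $\|\cdot\|_\Gamma$-ball with centre $s_0\theta_0$ and radius $R\ge1$. If $|s_0|\le2R$, its points $s\theta$ have $|s|\le3R$, and $\pi(\mathbb S)\le2^D$. If $|s_0|>2R$, then (2.1) gives $\big||s|-|s_0|\big|\le R$ and $\bar\rho(\theta,\theta_0)\le2R/|s_0|$. In both cases the ball has $\nu$-measure $O(R^{D+1})$. Assumption 1 with $L=D+2$ now gives (7.7). $\square$

The next three lemmas use the notation of the proof of Theorem 3.2.

**Lemma 7.2.** *For scales $\delta,\delta'\le1$, let $\mathcal I=\int\psi_{\theta,\mathbf t,\delta}\,\psi_{\theta',\mathbf t',\delta'}\,d\gamma$. Fix $L>0$.*

*(a) If $\delta\ne\delta'$, then $|\mathcal I|\lesssim(\delta\wedge\delta')^L$.*

*(b) If $\delta=\delta'$, then $|\mathcal I|\lesssim\delta^m\exp(-\bar\rho(\theta,\theta')^2/(2\delta^2))$.*

*(c) If $\delta=\delta'$ and $|\mathbf t\pm\mathbf t'|\ge\delta^{1/2}$ for both signs, then $|\mathcal I|\lesssim\delta^L$.*

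*(d) There are $c_0,c_1\in(0,1)$, depending on $\mathcal Q$, such that $\mathcal I\ge c_1\delta^m$ whenever $\delta=\delta'$, $\mathbf t=\mathbf t'\in\mathcal Q$ and $\rho(\theta,\theta')\le c_0\delta$.*

*Proof.* The integral is a product of $m$ factors. By Fourier inversion and (2.1), each has modulus

$$\lesssim\iint_{[1,2]^2}\exp\Big(-\frac12\Big(\frac s\delta-\frac{s'}{\delta'}\Big)^2-\frac{\bar\rho(\theta,\theta')^2}{2\delta\delta'}\Big)ds\,ds'.$$

This gives (b). It also gives (a), because $\delta'\ge4\delta$ implies $s/\delta-s'/\delta'\ge1/(2\delta)$.

For (c), part (b) lets us assume $\bar\rho(\theta,\theta')<\delta^{3/4}$. Since $\psi$ is even, we may change the sign of $(\theta',\mathbf t')$ and assume $\rho(\theta,\theta')<\delta^{3/4}$. Outside a set of $\gamma$-measure $O(\delta^L)$, we have $|\langle\theta-\theta',\mathbf x\rangle|\le\delta^{1/2}/3$. One of the two arguments of $\psi$ then has norm at least $\delta^{-1/2}/3$, and (c) follows from the decay of $\psi$.

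For (d), put $\rho=\rho(\theta,\theta')$ and write

$$\langle\theta',\mathbf X\rangle=(1-\rho^2/2)\langle\theta,\mathbf X\rangle+\rho'\mathbf Z,$$

where $0\le\rho'\le\rho$ and $\mathbf Z$ is standard normal and independent of $\langle\theta,\mathbf X\rangle$. Given $\langle\theta,\mathbf X\rangle=\mathbf t+\delta\mathbf z$, the two arguments of $\psi$ are at mean distance $O(c_0(1+|\mathbf z|))$. Hence

$$\delta^{-m}\mathcal I=\int\psi(\mathbf z)^2\,\mathfrak n(\mathbf t+\delta\mathbf z)\,d\mathbf z+O(c_0).$$

The integral is bounded below for $\mathbf t\in\mathcal Q$ and $\delta\le1$, so it suffices to take $c_0$ small. $\square$

**Lemma 7.3.** *Let $\mu$ be a finitely supported measure on $\mathbb S$, and let $\delta_*>0$. There is a finite family $(\theta_j,\tau_j)$, with scales $\tau_j\ge\delta_*$, such that:*

*(i) $\sum_j\tau_j^D\le\mu(\mathbb S)$;*

*(ii) for each heavy pair $(\theta,\tau)$ with $\tau\ge\delta_*$, some $j$ has $\tau_j\ge\tau$ and $\rho(\theta,\theta_j)\le2\tau_j$;*

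*(iii) for $R\ge\tau$, a ball of radius $R$ contains at most $(12R/\tau)^D$ centres $\theta_j$ with $\tau_j=\tau$.*

*Proof.* We make a Vitali selection. For each $\theta$ occurring in a heavy pair as in (ii), let $\tau(\theta)$ be the largest scale at which it does so. Go through the scales in decreasing order. At each scale, select as many balls $B(\theta,\tau(\theta))$ of that radius as possible, keeping all selected balls disjoint. Disjointness gives finiteness and (i), and maximality gives (ii).

In (iii), let $\theta_i$ be one of the centres counted. All the counted balls lie in $B(\theta_i,R')$, where $R'$ is the scale in $[3R,12R)$. Since $R'>\tau(\theta_i)$, this ball has mass less than $(12R)^D$. The counted balls are disjoint, and each has mass at least $\tau^D$. $\square$

**Lemma 7.4.** *Let $e\in L^2(\gamma)$ and $\eta,\delta_*>0$. There is a finitely supported measure $\mu$ of mass at most $C\eta^{-2}\|e\|_2^2$ such that each bad pair $(\theta,\delta)$ admits a heavy pair $(\theta,\tau)$ with $\tau\ge\delta$. The constant $C$ does not depend on $e$, $\eta$ or $\delta_*$.*

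*Proof.* Consider finite lists of bad pairs $(\theta_i,\delta_i)$, with repetitions allowed, that satisfy the following non-concentration condition of the type used by Katz and Tao [15]:

$$\sum_{i:\ \theta_i\in B,\ \delta_i\le R}\delta_i^D\le2R^D\qquad\text{for every ball }B\text{ of radius }R. \tag{7.8}$$

Taking $R=2$ gives $\sum\delta_i^D\le2^{D+1}$. As $\delta_i\ge\delta_*$, there is a list of maximal length. Let $\mu'$ put mass $\delta_i^D$ at each $\theta_i$, and let $\mathbf t_i$ witness that the $i$-th pair is bad.

The Gram matrix of the functions $\delta_i^{-m/2}\psi_{\theta_i,\mathbf t_i,\delta_i}$ has bounded absolute row sums. Indeed, in row $i$, an entry with $\delta_j\ne\delta_i$ is $O(\delta_j^D)$ by Lemma 7.2(a). Among the indices with $\delta_j=\delta_i$, at most $4k^D$ satisfy $\bar\rho(\theta_i,\theta_j)\le k\delta_i$ for $k\ge1$, so Lemma 7.2(b) bounds their sum. The matrix therefore has bounded operator norm, and

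$$\eta^2\mu'(\mathbb S)\le\sum_i\delta_i^m|\Lambda_{\theta_i,\mathbf t_i,\delta_i}e|^2\lesssim\|e\|_2^2.$$

Appending any bad pair $(\theta,\delta)$ to the list violates (7.8). So some ball $B\ni\theta$ of radius $R\ge\delta$ has $\mu'(B)>2R^D-\delta^D\ge R^D$. Let $\tau$ be the scale in $[2R,8R)$. Then $B\subset B(\theta,\tau)$, and $(\theta,\tau)$ is heavy for $\mu=8^D\mu'$. $\square$

**Lemma 7.5.** *Under Assumptions 1 and 3, every $\boldsymbol\theta\in\mathbb S^m$ satisfies $\sup_{\mathcal T}|U_n^\varphi-\overline U_n^\varphi|=O_{\mathbb P}(a_n)$.*

*Proof.* Take $q=\lceil C\log n\rceil$ with $n\beta(q)\to0$. Put $b=q/(nh^2)$ and $p=\log n$, so that $pb\lesssim a_n^2$. Cut $\{1,\dots,n\}$ into blocks of length $q$ and colour them cyclically with $m+1$ colours. Assign each $m$-tuple to the first colour that it misses.

Fix a colour $c$. Deleting its blocks leaves runs of at most $mq$ indices, separated by gaps of length $q$. By Lemma A.2, outside an event of probability at most $n\beta(q)$, these runs coincide with independent runs having the same individual laws. Let $Z_c$ be the part of $U_n^\varphi$ assigned to $c$, computed from the independent runs.

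Let $V_\ell$ be the sum of $|W_{k,i}|$ over all $k$ and all $i$ in run $\ell$, and put $S=\sum_\ell V_\ell$. Then $V_\ell\lesssim b$, and $\mathbb ES\lesssim1$ because the indices have bounded densities. Bernstein's inequality gives $\|S\|_{mp}\lesssim1+pb\lesssim1$.

Resampling run $\ell$ changes $Z_c$ by $O((V_\ell+V_\ell')(1+S)^{m-1})$, where primes refer to independent copies. The squares of these changes sum to $O(b(S+S')(1+S)^{2m-2})$. Lemma A.3 gives

$$\|Z_c-\mathbb EZ_c\|_p\lesssim\sqrt{pb}\lesssim a_n.$$

The Lipschitz constant of $Z_c$ in $(\mathbf u,\mathbf t)$ is at most a power of $n$. A maximum over a grid of $n^{C'}$ points costs only a factor $n^{C'/p}=e^{C'}$ in $L^p$. Hence $\sup_{\mathcal T}|Z_c-\mathbb EZ_c|=O_{\mathbb P}(a_n)$.

Finally, a tuple whose indices lie in distinct runs contributes equally to $\mathbb EZ_c$ and to $\overline U_n^\varphi$. The other tuples assigned to $c$ contribute $O(b\,\mathbb ES^{m-1})$ to the former and $O(b(\mathbb ES)^{m-1})$ to the latter. Therefore $\sum_c\mathbb EZ_c=\overline U_n^\varphi+O(b)$, and $b\lesssim a_n$. $\square$

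## Appendix

**Lemma A.1** ([13]; see also [18, Chapter 8]). *A Borel subset of a compact metric space with positive $\mathfrak H^D$-measure carries a nonzero Borel measure $\pi$ such that $\pi(A)\le(\operatorname{diam}A/2)^D$ for every Borel set $A$.*

**Lemma A.2** ([2], iterated). *Let $\xi_1,\dots,\xi_N$ take values in Polish spaces. Suppose that, for each $\ell$, the $\beta$-coefficient between $(\xi_1,\dots,\xi_{\ell-1})$ and $\xi_\ell$ is at most $\beta$. On an enlarged space there are independent $\xi_\ell^*$, each with the law of $\xi_\ell$, such that $\mathbb P(\xi_\ell^*\ne\xi_\ell\text{ for some }\ell)\le N\beta$.*

**Lemma A.3** ([3, Theorem 2]). *Let $Z$ be an integrable function of finitely many independent variables, and let $Z^{(\ell)}$ be obtained by replacing the $\ell$-th variable by an independent copy. There is a universal constant $C$ such that, for $p\ge2$,*

$$\|Z-\mathbb EZ\|_p^2\le Cp\,\Big\|\sum_\ell(Z-Z^{(\ell)})^2\Big\|_{p/2}.$$
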